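# Facets of Locally Strengthened Semidefinite Relaxations for the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grötschel, Lovász and Schrijver proved that every nontrivial facet of the theta body of a graph comes from a clique inequality. We extend this theorem, in an approximate form, to the relaxations that combine the semidefinite constraint of the theta body with the $k$-th level of the Sherali–Adams hierarchy. Every facet defining inequality with nonnegative coefficients follows from the clique inequalities up to a factor $k-1$, which is best possible up to $O(\log k)$. It follows up to a factor $1+\varepsilon$ from products of $O(k\log(2+1/\varepsilon))$ clique and nonnegativity inequalities. Neither bound depends on the graph. We also give bounds for faces of any fixed codimension, and show that the factor for clique inequalities must grow exponentially with the codimension. As a consequence, every graph for which one round of the Lovász–Schrijver semidefinite operator yields the stable set polytope has imperfection ratio at most $2$, and its fractional chromatic number is at most $3/2$ times its clique number. The constant $3/2$ is best possible.

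## 1 Introduction

For a graph $G=(V,E)$ and weights $w\in R^V_+$, the maximum weight stable set problem is

$$
\text{(SSP)}\quad\left|\ \begin{array}{lll}\text{Maximize}& w^Tx\\ \text{subject to}& x_ix_j=0&(ij\in E),\\ & x_i^2=x_i&(i\in V).\end{array}\right.
$$

Its basic semidefinite relaxation is the theta body $\mathrm{TH}(G)$, which lies between the stable set polytope $\mathrm{STAB}(G)$ and the clique relaxation $\mathrm{QSTAB}(G)$. The theta body can be stronger than the clique relaxation by a factor polynomial in $|V|$. Nevertheless, Grötschel, Lovász and Schrijver [14] proved the following:

(a) Apart from nonnegativity, the facets of $\mathrm{TH}(G)$ come from clique inequalities.

(b) If $\mathrm{TH}(G)$ is a polytope, then $\mathrm{TH}(G)=\mathrm{QSTAB}(G)=\mathrm{STAB}(G)$.

In particular, when this semidefinite program solves (SSP) for all weights, a linear program does so too. The original proof uses the complement graph and antiblocking duality. Fujie and Tamura [11] extended (a) and (b) to bidirected graphs by another argument: a facet of a semidefinite relaxation comes from a convex quadratic inequality of rank at most one.

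The theta body is usually strengthened by linear constraints that involve few vertices. Examples are the relaxation $\mathrm{LS}_+(G)$ of Lovász and Schrijver [19], the exact subgraph hierarchy [1], and the Sherali–Adams hierarchy [22] with one semidefinite constraint (see [3]). We ask whether the facets of these stronger relaxations are still explained by linear programming.

Earlier work concerns mainly $\mathrm{LS}_+(G)$. A graph with $\mathrm{LS}_+(G)=\mathrm{STAB}(G)$ is called *$\mathrm{LS}_+$-perfect*. Bianchi, Escalante, Nasini and Tunçel [4] conjectured that all facets of the stable set polytope of such a graph have near-bipartite support. This has been verified for particular classes, such as webs, line graphs and claw-free graphs (see [5]). For near-bipartite graphs, Coulonges, Pêcher and Wagler [8] showed that the clique relaxation loses a factor of at most $3/2$. Goemans and Tunçel [13] gave conditions under which the semidefinite constraint of the Lovász–Schrijver procedure is redundant. We know of no published constant bound for all $\mathrm{LS}_+$-perfect graphs, and of no analogue of (a) at higher levels.

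We prove such an analogue for all graphs and all levels. Suppose that the theta body is strengthened by Sherali–Adams constraints on at most $k$ vertices, and consider a facet defining inequality with nonnegative coefficients. Then:

(A) The clique inequalities imply it up to a factor $k-1$.

(B) Products of $d\ge k$ clique and nonnegativity inequalities imply it up to an error that decreases exponentially in $d/k$, uniformly over all graphs.

For $k=2$, (A) gives (a). By (B), if a level of the semidefinite hierarchy is exact for all weights, then linear programming of bounded degree is almost exact. Some flatness assumption is necessary: for arbitrary valid inequalities the loss is unbounded for every fixed $d$.

Our results concern relaxations with a single semidefinite constraint of order $|V|+1$, and (A) fails for the Lasserre hierarchy. For $k\ge3$ they are approximation results, and they do not settle the conjecture of [4].

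Section 2 defines the relaxations. The results are stated in Section 3 and proved in Section 4. Section 5 lists some remaining questions.

## 2 Preliminaries

Let $n=|V|$. We write $x(U)=\sum_{i\in U}x_i$, and $e$ is the vector of all ones. The stability number and the clique number of $G$ are $\alpha=\alpha(G)$ and $\omega=\omega(G)$. The empty set counts as a clique. For symmetric matrices, $M\bullet X=\sum_{i,j}M_{ij}X_{ij}$, and $M\succeq O$ means that $M$ is positive semidefinite. Throughout, $k\ge2$ is an integer.

### 2.1 Linear Programming Relaxations

$\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of stable sets, and

$$\mathrm{QSTAB}(G)=\{x\in R^V_+\mid x(C)\le1\ \ (C:\text{ clique})\}.$$

The *imperfection ratio* [12] and the *fractional chromatic number* are

$$\mathrm{imp}(G)=\min\{t\mid \mathrm{QSTAB}(G)\subseteq t\,\mathrm{STAB}(G)\},\qquad \chi_f(G)=\min\{t\mid e\in t\,\mathrm{STAB}(G)\}.$$

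Let $\mathcal A$ be the algebra of real polynomials in $\xi_i$ $(i\in V)$ modulo the relations $\xi_i^2=\xi_i$ $(i\in V)$ and $\xi_i\xi_j=0$ $(ij\in E)$. The monomials $\prod_{i\in S}\xi_i$ with $S$ stable form a basis of $\mathcal A$. By a *functional* we mean a linear map $\Lambda:\mathcal A\to R$ with $\Lambda(1)=1$. Its *moments* $(x,X)$ are given by

$$x_i=\Lambda(\xi_i),\qquad X_{ij}=\Lambda(\xi_i\xi_j).$$

The elements $\xi_i$ and $1-\xi_i$ are *literals*. The elements $\xi_i$ and $1-\xi(C)$, where $C$ is a clique, are *clique factors*.

- A functional has *level $d$* if it is nonnegative on every product of at most $d$ literals.
- It has *clique level $d$* if it is nonnegative on every product of at most $d$ clique factors.

Let $\mathrm{SA}_d(G)$ and $\mathrm{QSTAB}_d(G)$ be the sets of first moments $x$ of these two kinds of functionals. The polytopes $\mathrm{SA}_d(G)$ form the Sherali–Adams hierarchy, indexed so that $\mathrm{SA}_2(G)$ is the edge relaxation. They have linear descriptions of size $n^{O(d)}$ with additional variables. The polytopes $\mathrm{QSTAB}_d(G)$ arise by applying Handelman's products [15] to $\mathrm{QSTAB}_1(G)=\mathrm{QSTAB}(G)$, and the size of their descriptions depends on the number of cliques.

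The expectation under any distribution on stable sets has every clique level. Hence

$$\mathrm{STAB}(G)\subseteq\mathrm{QSTAB}_d(G)\subseteq \mathrm{SA}_d(G).$$

### 2.2 Semidefinite Programming Relaxations

Let $L_k(G)$ be the set of moments $(x,X)$ of functionals of level $k$. A *$k$-local relaxation* is a set

$$K=\{x\in R^V\mid {}^\exists X\text{ s.t. }(x,X)\in L,\ X-xx^T\succeq O\},\tag{1}$$

where $L$ is any convex set of pairs of a vector and a symmetric matrix with $L\supseteq L_k(G)$. The strongest one, given by $L=L_k(G)$, is denoted by $\mathrm{SA}^+_k(G)$. Every $k$-local relaxation is convex and contains $\mathrm{STAB}(G)$, so it has dimension $n$. The following are examples.

- $\mathrm{TH}(G)$ is $2$-local. Here $L$ is defined by $X_{ii}=x_i$ and $X_{ij}=0$ $(ij\in E)$ [19].
- $\mathrm{LS}_+(G)$ is $3$-local. Its additional constraints multiply a bound or an edge inequality by a literal, and $1-\xi_i-\xi_j=(1-\xi_i)(1-\xi_j)$ for $ij\in E$.
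- The theta body strengthened by any valid linear inequalities in $(x,X)$, each involving at most $k$ vertices, is $k$-local.

Let $a^Tx\le b$ be valid for $K$. We say that it has *codimension $r$* if the face $\{x\in K\mid a^Tx=b\}$ is nonempty and has dimension $n-r$. It *defines a facet* if $r=1$. We call the inequality *nonnegative* if $a\ge0$ and $a\neq0$. In this case $b>0$.

## 3 Results

Our first theorem is the analogue of (a).

**Theorem 3.1** *Let $a^Tx\le b$ be a nonnegative inequality that defines a facet of a $k$-local relaxation. Then*

(i) *$a^Tx\le(k-1)b$ for all $x\in\mathrm{QSTAB}(G)$, and*

(ii) *$a(V)\le k\omega b/2$.*

For $K=\mathrm{TH}(G)$, part (i) says that the inequality is valid for $\mathrm{QSTAB}(G)$. Since $\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$, it defines a facet of $\mathrm{QSTAB}(G)$, and so it is a multiple of a clique inequality.

The second theorem shows that the remaining factor disappears at a geometric rate.

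**Theorem 3.2** *Let $a^Tx\le b$ be a nonnegative inequality that defines a facet of a $k$-local relaxation, and let $d\ge k$. Then*

$$\left(1-\Big(1-\frac1{k-1}\Big)^{d-k+2}\right)a^Tx\le b\qquad(x\in\mathrm{QSTAB}_d(G)),$$

$$\left(1-\Big(1-\frac2{k\omega}\Big)^{d-k+2}\right)a^Tx\le b\qquad(x\in\mathrm{SA}_d(G)).$$

For faces of bounded codimension, the convergence is still uniform in the graph.

**Theorem 3.3** *Let $a^Tx\le b$ be a nonnegative valid inequality of codimension $r\ge2$ for a $k$-local relaxation, and put $\Gamma=3(k-1)r^22^{r/2}$. Then*

(i) *$a^Tx\le\Gamma b$ for all $x\in\mathrm{QSTAB}(G)$, and*

(ii) *$a^Tx\le\big(1+4\Gamma^2/(d-1)\big)b$ for all $d\ge k$ and $x\in\mathrm{QSTAB}_d(G)$.*

The next theorem shows that Theorem 3.1 (i) is sharp up to a logarithm, that the exponential in Theorem 3.3 (i) is necessary, and that the assumption on the face cannot be dropped.

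**Theorem 3.4**

(i) *For every sufficiently large $k$, there are a graph $G$, a nonnegative facet defining inequality $a^Tx\le b$ of $\mathrm{SA}_k^+(G)$ and a point $x\in\mathrm{QSTAB}(G)$ with*
$$a^Tx\ge\frac{k-1}{4\ln(k-1)}\,b.$$

(ii) *For every positive multiple $m$ of $3$, there are a graph $G$, a nonnegative inequality $a^Tx\le b$ that is valid and has codimension at most $2m+1$ for every $\mathrm{SA}^+_k(G)$, and a point $x\in\mathrm{QSTAB}(G)$ with $a^Tx\ge\frac14\exp(m/18)\,b$.*

(iii) *There are a constant $c>0$ and infinitely many graphs $G$ such that, for every $d\ge1$,*
$$\max\{x(V)\mid x\in\mathrm{QSTAB}_d(G)\}\ge\frac{c\,n^{1/3}}{d}\max\{x(V)\mid x\in\mathrm{TH}(G)\}.$$

Theorems 3.1–3.4 are proved in Sections 4.3–4.6. We now derive the analogue of (b).

**Corollary 3.5** *Suppose that $K=\mathrm{SA}_k^+(G)$ is a polytope, and let $\varepsilon>0$. Then $\mathrm{QSTAB}(G)\subseteq(k-1)K$, and*

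$$\mathrm{QSTAB}_d(G)\subseteq(1+\varepsilon)K\quad\text{if}\quad d\ge k+(k-1)\ln(1+1/\varepsilon),$$

$$\mathrm{SA}_d(G)\subseteq(1+\varepsilon)K\quad\text{if}\quad d\ge k+\tfrac12k\omega\ln(1+1/\varepsilon).$$

*Proof :* Composing a functional with the substitution $\xi_i\mapsto0$ preserves its level, and replaces row and column $i$ of $X-xx^T$ by zero. So the convex set $K$ is down-monotone in $R^V_+$. Being a polytope, it is described by $x\ge0$ and its nonnegative facet defining inequalities. Apply Theorems 3.1 and 3.2 to these inequalities, and use $(1-1/\rho)^t\le\exp(-t/\rho)$ for $\rho\ge1$. ■

**Corollary 3.6** *Suppose that some $k$-local relaxation equals $\mathrm{STAB}(G)$. Then the inclusions of Corollary 3.5 hold with $K=\mathrm{STAB}(G)$, and*

$$\mathrm{imp}(G)\le k-1,\qquad \chi_f(G)\le\frac k2\,\omega,\qquad n\le\frac k2\,\alpha\omega.$$

*Proof :* The assumption gives $\mathrm{SA}_k^+(G)=\mathrm{STAB}(G)$, so Corollary 3.5 applies. The number $\chi_f(G)$ is the maximum of $a(V)/b$ over the nonnegative facet defining inequalities of $\mathrm{STAB}(G)$, and Theorem 3.1 (ii) bounds it. Finally, $n\le\alpha\chi_f(G)$. ■

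For $k=2$ these are familiar properties of perfect graphs. The last inequality is also a lower bound on the level needed for exactness. For example, almost all graphs have $\alpha,\omega\le2\log_2n$, and so need $k\ge n/(2\log_2^2n)$.

**Corollary 3.7** *Every $\mathrm{LS}_+$-perfect graph satisfies $\mathrm{imp}(G)\le2$, $\chi_f(G)\le\frac32\omega$, and*

$$(1-2^{1-d})\,\mathrm{QSTAB}_d(G)\subseteq\mathrm{STAB}(G)\qquad(d\ge3).$$

*The constant $3/2$ cannot be decreased.*

*Proof :* Take $k=3$ in Corollary 3.6 and Theorem 3.2. For the last assertion, let $G$ be the antiweb on $\{1,\ldots,3m-1\}$ in which $ij$ is an edge if $m\le|i-j|\le2m-1$. Antiwebs are $\mathrm{LS}_+$-perfect (see [5]). This one has $\omega=2$ and $\alpha=m$, so $\chi_f(G)\ge3-1/m$. ■

## 4 Proofs

### 4.1 Quadratic Inequalities Attached to a Face

In this subsection $K$ and $L$ are as in (1). The first lemma is a Lagrangian form of the rank argument of Fujie and Tamura [11, Theorem 4.1], stated for any codimension.

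**Lemma 4.1** *Let $a^Tx\le b$ be valid for $K$, with nonempty face $F$. There is $M\succeq O$ such that*

$$a^Tx+M\bullet(X-xx^T)\le b\qquad((x,X)\in L),\tag{2}$$

*and $M(x-x')=0$ for all $x,x'\in F$. In particular, $\operatorname{rank}M\le n-\dim F$.*

*Proof :* The set

$$\{(t,Y)\mid t\le a^Tx\text{ and }Y\preceq X-xx^T\text{ for some }(x,X)\in L\}$$

is convex. By validity, it is disjoint from the open convex set $\{(t,Y)\mid t>b,\ Y\succ O\}$. Separating the two sets gives $\mu\ge0$ and $M\succeq O$, not both zero, such that

$$\mu a^Tx+M\bullet(X-xx^T)\le\mu b\qquad((x,X)\in L).$$

The uniform distribution on the empty set and the singletons has moments in $L$ with $X-xx^T\succ O$. Hence $\mu\ne0$, and scaling gives (2).

Take $x,x'\in F$ with matrices $X,X'$ as in (1), and let $(\bar x,\bar X)$ be the midpoint of the two pairs. Then $a^T\bar x=b$ and

$$\bar X-\bar x\bar x^T\succeq\tfrac14(x-x')(x-x')^T.$$

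By (2), $(x-x')^TM(x-x')\le0$. Since $M\succeq O$, we have $M(x-x')=0$. ■

**Lemma 4.2** *Let $a^Tx\le b$ be a nonnegative inequality that defines a facet of $K$, and put $\ell=b-a^T\xi$. There is $\lambda\in[0,1/b]$ such that*

$$\Lambda(\ell-\lambda\ell^2)\ge0\tag{3}$$

*for every linear map $\Lambda:\mathcal A\to R$ that is nonnegative on all products of at most $k$ literals.*

*Proof :* The matrix $M$ of Lemma 4.1 vanishes on the orthogonal complement of $a$. Hence $M=\lambda aa^T$ with $\lambda\ge0$. For $p=(x,X)$, define the affine functions

$$m(p)=b-a^Tx,\qquad s(p)=b^2-2b\,a^Tx+a^TXa.$$

Then (2) reads $\lambda(s(p)-m(p)^2)\le m(p)$.

Let $\bar p$ be a pair as in (1) whose first component lies on the facet. Then $m(\bar p)=0$ and $s(\bar p)\ge0$, so $\lambda s(\bar p)=0$. For $p\in L$ and $0<\tau\le1$, applying (2) to $(1-\tau)\bar p+\tau p$ gives

$$\lambda\tau s(p)-\lambda\tau^2m(p)^2\le\tau m(p).$$

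Divide by $\tau$ and let $\tau\to0$. We obtain $\lambda s(p)\le m(p)$, which is (3) when $\Lambda(1)=1$.

The case $\Lambda(1)>0$ follows by scaling. Suppose $\Lambda(1)=0$. The four products of a literal of $i$ and a literal of $j$ sum to $1$, so $\Lambda$ vanishes on each of them. It then vanishes on all polynomials of degree at most two, and (3) holds again.

Finally, evaluation at the empty set gives $b-\lambda b^2\ge0$. ■

Since $\Lambda(\ell^2)=(b-a^Tx)^2+a^TXa-(a^Tx)^2$ for a functional $\Lambda$, we obtain the following consequence for a nonnegative facet defining inequality:

$$(x,X)\in L_k(G)\ \text{ and }\ a^TXa\ge(a^Tx)^2\quad\Longrightarrow\quad a^Tx\le b.\tag{4}$$

Thus the semidefinite constraint needs to be checked in only one direction, and that direction is nonnegative.

### 4.2 An Explicit Functional and Two Inequalities

For $z\in R^V_+$, define the symmetric matrix $N(z)$ by

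$$N(z)_{ij}=\begin{cases}0&(ij\in E),\\ \min\{z_i,z_j\}&(\text{otherwise, including }i=j).\end{cases}$$

**Lemma 4.3** *Suppose that $z\in\frac1{k-1}\mathrm{QSTAB}(G)$ or $0\le z\le e/k$. Then there is a matrix $X$ with $(z,X)\in L_k(G)$ such that $X\ge N(z)/(k-1)$ entrywise, and $X_{ij}=0$ whenever $z_iz_j=0$.*

*Proof :* Define $\Lambda(1)=1$ and $\Lambda(\xi_i)=z_i$. For distinct nonadjacent $i,j$, put

$$\Lambda(\xi_i\xi_j)=\frac{\min\{z_i,z_j\}}{k-1},$$

and let $\Lambda$ vanish on the basis monomials of degree at least three. The moment matrix $X$ has the two stated properties, so it remains to check the level.

A nonzero product of at most $k$ literals has the form

$$\prod_{i\in T}\xi_i\prod_{j\in U\setminus T}(1-\xi_j),\qquad T\subseteq U,\quad|U|\le k.$$

Its value under $\Lambda$ is $0$ if $|T|\ge3$, and is $X_{ij}\ge0$ if $T=\{i,j\}$. If $T=\{i\}$, the value is $z_i-\sum_{j\in U\setminus\{i\}}X_{ij}$. This is nonnegative because each of the at most $k-1$ terms is at most $z_i/(k-1)$.

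If $T=\emptyset$, the value is

$$1-z(U)+\sum_{\{i,j\}\subseteq U,\ i\ne j}X_{ij}.\tag{5}$$

This is nonnegative if $z\le e/k$, so let $z\in\frac1{k-1}\mathrm{QSTAB}(G)$. If $|U|\le k-1$ or $U$ contains an edge, then $z(U)\le1$. Otherwise $U$ is a stable set of size $k$. Choose $i\in U$ with $z_i$ smallest. Then $\sum_{j\in U\setminus\{i\}}X_{ij}=z_i$, and (5) is at least $1-z(U\setminus\{i\})\ge0$. ■

The next lemma is a variant of the Motzkin–Straus inequality [21]. The connection between $\mathrm{QSTAB}(G)$ and copositive matrices is known; see de Carli Silva and Tunçel [7]. We need the particular matrix $N(x)$, whose entries are small enough for Lemma 4.3.

**Lemma 4.4** *If $x\in\mathrm{QSTAB}(G)$ and $w\in R_+^V$, then $w^TN(x)w\ge(w^Tx)^2$.*

*Proof :* We may delete the vertices with $x_i=0$, and assume that some vertex remains. Write $N=N(x)$. Let $w$ minimize $w^TNw$ subject to $w\ge0$ and $w^Tx=1$. Let $\sigma\ge0$ be the minimum and $W$ the support of $w$. The optimality conditions give

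$$(Nw)_u=\sigma x_u\qquad(u\in W).$$

Choose a clique $C\subseteq W$ with $x(C)$ maximum. We claim that

$$\sum_{u\in C}N_{uv}\ge x_v\qquad(v\in W).$$

For $v\in C$ the diagonal term suffices. For $v\notin C$, let $J$ be the set of non-neighbors of $v$ in $C$. Since $(C\setminus J)\cup\{v\}$ is a clique, $x(J)\ge x_v$. Hence $\sum_{u\in J}\min\{x_u,x_v\}\ge x_v$, as claimed. Therefore

$$\sigma\ge\sigma x(C)=\sum_{u\in C}(Nw)_u\ge\sum_{v\in W}w_vx_v=1.\qquad■$$

The last lemma is a weighted, average-degree form of a bound of Fajtlowicz [9]. Its probabilistic step is that of Molloy and Reed [20]. Local versions of the bound were studied by Kelly and Postle [16], and we recall a Motzkin–Straus type approach to them due to Abiad, Kumar and Pragada. We claim no novelty for the lemma, but prove the form that we use.

**Lemma 4.5** *If $a\in R^V_+$ and $a(S)\le b$ for every stable set $S$, then*

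$$a^TN(e)a+b\,a(V)\ge\frac{2\,a(V)^2}{\omega}.$$

*Proof :* We may assume $a>0$. Put $N=N(e)$ and $P=N+\operatorname{diag}(b/a_v)$. Let $y$ minimize $y^TPy$ subject to $y\ge0$ and $y(V)=1$. Let $\sigma$ be the minimum and $W$ the support of $y$, so that $(Py)_v=\sigma$ for $v\in W$.

Choose a clique $C$ of maximum cardinality in $G[W]$ at random, with probability proportional to $\prod_{u\in C}a_u$. Let $p_u=\Pr[u\in C]$. Fix $v\in W$, and let $\nu$ be the number of $u\in C$ with $N_{uv}=1$. Maximality of $C$ gives $\nu\ge1$.

If $\nu=1$, then $C=J\cup\{u\}$, where $u,v\notin J$ and $J\cup\{v\}$ is also a maximum clique of $G[W]$. Here $u=v$ is allowed. For a fixed such $J$, the vertices that complete $J$ to a maximum clique are pairwise nonadjacent, so their total weight is at most $b$. Summing over $J$, we obtain $\Pr[\nu=1]\le bp_v/a_v$.

The expectation of $\nu$ is $(Np)_v$, and it is at least $2-\Pr[\nu=1]$. Hence $(Pp)_v\ge2$ for all $v\in W$, and

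$$\sigma\omega\ge\sigma p(W)=p^TPy\ge2.$$

The lemma follows by evaluating the quadratic form $P$ at $a/a(V)$. ■

### 4.3 Proof of Theorem 3.1

(i) Let $x\in\mathrm{QSTAB}(G)$ and $z=x/(k-1)$, and take $X$ from Lemma 4.3. Since $a\ge0$, Lemma 4.4 gives

$$a^TXa\ge\frac{a^TN(x)a}{(k-1)^2}\ge(a^Tz)^2.$$

By (4), $a^Tz\le b$.

(ii) If $\omega=1$, then $V$ is stable and $a(V)\le b$. Let $\omega\ge2$, and put $A=a(V)$ and $\theta=2/(k\omega)\le1/k$. Suppose that $\theta A>b$. The inequality is valid for $\mathrm{STAB}(G)$, so Lemma 4.5 gives

$$a^TN(e)a\ge k\theta A^2-bA\ge(k-1)\theta A^2.$$

Take $X$ from Lemma 4.3 for $z=\theta e$. Then

$$a^TXa\ge\frac{\theta}{k-1}\,a^TN(e)a\ge\theta^2A^2=(a^Tz)^2.$$

By (4), $\theta A\le b$, which is a contradiction. ■

### 4.4 Proof of Theorem 3.2

We prove the two assertions together.

- For the first, a *factor* is a clique factor and $\rho=k-1$.
- For the second, a *factor* is a literal and $\rho=k\omega/2$.

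In both cases $\rho\ge1$. Put

$$\ell=b-a^T\xi,\qquad q=1-\frac{a^T\xi}{\rho b}.$$

**Claim 4.6** *$q$ is a nonnegative linear combination of factors.*

*Proof :* By Theorem 3.1, $q$ is nonnegative on $\mathrm{QSTAB}(G)$ in the first case, and on $[0,1]^V$ in the second. Apply Farkas' lemma, noting that $1=\xi_i+(1-\xi_i)$. ■

Let $\Lambda$ be a functional that is nonnegative on all products of at most $d$ factors, and let $x$ be its first moment. We may assume that $\eta=a^Tx-b$ is positive. Put $t=d-k+2$, and

$$p_j=\Lambda(q^j),\qquad g_j=\Lambda(\ell q^j).$$

Thus $p_0=1$ and $g_0=-\eta$. Since $t\le d$, Claim 4.6 gives $p_t\ge0$.

**Claim 4.7** *$g_j\le-\eta$ for $j=0,\ldots,t-1$.*

*Proof :* Take $\lambda$ from Lemma 4.2, and put

$$D=1-\lambda b+\lambda\rho b,\qquad \kappa=\lambda\rho b/D.$$

Then $D\ge1$, $0\le\kappa\le1$, and $1-\lambda\ell=D(1-\kappa q)$.

Let $0\le j\le d-k$. Every literal is a factor. So, by Claim 4.6, the linear map $f\mapsto\Lambda(q^jf)$ is nonnegative on all products of at most $k$ literals. Applying (3) to this map gives

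$$g_j-\kappa g_{j+1}\ge0.$$

If $g_j\le-\eta<0$, it follows that $\kappa>0$ and $g_{j+1}\le g_j/\kappa\le-\eta$. The claim follows by induction. ■

Since $\ell=\rho bq-(\rho-1)b$, we have $g_j=\rho b\,p_{j+1}-(\rho-1)b\,p_j$. Claim 4.7 can therefore be written as

$$p_{j+1}+\frac\eta b\le\Big(1-\frac1\rho\Big)\Big(p_j+\frac\eta b\Big)\qquad(j=0,\ldots,t-1).$$

Iterating, and using $p_0=1$ and $p_t\ge0$, we obtain

$$\eta\le\Big(1-\frac1\rho\Big)^t(b+\eta).$$

As $b+\eta=a^Tx$, this is the required inequality. ■

### 4.5 Proof of Theorem 3.3

Take $M$ from Lemma 4.1. There are vectors $v_i\in R^r$ with $M_{ij}=v_i^Tv_j$. Put $w_i=\|v_i\|$. The matrix $M$ may now have negative entries, so we restrict to vertices whose vectors lie in a common spherical cap.

Define $\varphi\in(0,\pi/4)$ by $\cos2\varphi=1/r$. For a unit vector $g\in R^r$, let

$$W_g=\{i\in V\mid g^Tv_i\ge w_i\cos\varphi\}.$$

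Then $M_{ij}\ge w_iw_j/r$ for $i,j\in W_g$.

If $g$ is uniformly distributed, each vertex lies in $W_g$ with probability at least $\mu$, the normalized area of a cap of angular radius $\varphi$. Let $\beta_r$ be the volume of the unit ball in $R^r$. The area of a cap is at least that of its base, and $\beta_r\le2\beta_{r-1}$. Therefore

$$\mu\ge\frac{\beta_{r-1}\sin^{r-1}\varphi}{r\beta_r}\ge\frac1{2r}\Big(\frac{1-1/r}2\Big)^{(r-1)/2}\ge\frac1{3r\,2^{r/2}}.$$

With $\theta_0=1/(r(k-1))$, we thus have $1/(\theta_0\mu)\le\Gamma$.

Let $x\in\mathrm{QSTAB}(G)$, and obtain $x^g\in\mathrm{QSTAB}(G)$ by setting the coordinates outside $W_g$ to zero. For $0<\theta\le\theta_0$, take $X$ from Lemma 4.3 for $z=\theta x^g$. This matrix is nonnegative and is supported on $W_g\times W_g$. By Lemma 4.4,

$$M\bullet X\ge\frac{w^TXw}{r}\ge\theta\theta_0\,(w^Tx^g)^2.$$

On the other hand, $z^TMz=\|\sum_iz_iv_i\|^2\le\theta^2(w^Tx^g)^2$. Hence (2) gives

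$$\theta\,a^Tx^g+\theta(\theta_0-\theta)(w^Tx^g)^2\le b.\tag{6}$$

*Proof of* (i) : Take $\theta=\theta_0$ in (6) and average over $g$. We obtain $\theta_0\mu\,a^Tx\le b$, and so $a^Tx\le\Gamma b$. ■

*Proof of* (ii) : Taking $\theta=\theta_0/2$ in (6) gives $w^Tx^g\le2\sqrt b/\theta_0$. Put $B=2\Gamma\sqrt b$. Averaging over $g$, we obtain

$$w^Tx\le B\qquad(x\in\mathrm{QSTAB}(G)).$$

By linear programming duality, and since subsets of cliques are cliques, there is a probability distribution $\pi$ on cliques with $\sum_{C\ni i}\pi_C=w_i/B$ for every $i$. For $C$ in its support, define the vector-valued polynomial

$$h_C=\sum_{i\in C}\xi_i\frac{v_i}{w_i}.$$

Then $\|h_C\|^2=\xi(C)$ in $\mathcal A$. The average of these polynomials is

$$h=\sum_C\pi_Ch_C=\frac1B\sum_{i\in V}\xi_iv_i.$$

Now let $\Lambda$ have clique level $d\ge k$ and moments $(x,X)$, and put $c=\Lambda(h)\in R^r$. We use a sampling argument of the kind familiar from Sherali–Adams relaxations of dense problems [10]. For any cliques $C_1,\ldots,C_d$ in the support of $\pi$,

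$$\Lambda\Big(\Big\|\sum_{j=1}^d(h_{C_j}-c)\Big\|^2\Big)\ge0.\tag{7}$$

Indeed, for each $j$, the clique factors $\xi_i$ $(i\in C_j)$ and $1-\xi(C_j)$ sum to $1$. Each such factor $f$ satisfies $fh_{C_j}=fu$ for a constant vector $u$. Multiplying the polynomial in (7) by these $d$ decompositions of $1$ expresses it as a nonnegative combination of products of $d$ clique factors.

Average (7) over independent choices of $C_1,\ldots,C_d$ from $\pi$. This gives

$$0\le d\sum_C\pi_C\,\Lambda(\|h_C-c\|^2)+d(d-1)\,\Lambda(\|h-c\|^2).$$

The first sum equals $\sum_C\pi_Cx(C)-\|c\|^2$, which is at most $1$. Therefore

$$M\bullet(X-xx^T)=B^2\Lambda(\|h-c\|^2)\ge-\frac{B^2}{d-1}.$$

Since $(x,X)\in L_k(G)$, inequality (2) gives $a^Tx\le b+4\Gamma^2b/(d-1)$. ■

### 4.6 Proof of Theorem 3.4

*Proof of* (i) : Put $\Delta=k-1$. By Bollobás [6], for large $\Delta$ there is a triangle-free $\Delta$-regular graph $H$ with

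$$\frac{\alpha(H)}{|V(H)|}\le\frac{2\ln\Delta}{\Delta}.$$

Passing to a component, we may assume that $H$ is connected. It is not bipartite, since the ratio is less than $1/2$. Let $G$ be the complement of $H$.

Let $(x,X)\in L_k(G)$ satisfy $X-xx^T\succeq O$. The neighbors of a vertex $i$ in $H$ form a clique $C_i$ of $G$ of size $k-1$. The element

$$\xi_i\prod_{j\in C_i}(1-\xi_j)=\xi_i(1-\xi(C_i))$$

is a product of $k$ literals, so $\sum_{j\ne i}X_{ij}\le x_i$. Hence $x(V)^2\le e^TXe\le2x(V)$, and $x(V)\le2$ is valid for $\mathrm{SA}_k^+(G)$.

Equality holds at the incidence vectors of the edges of $H$. These vectors span $R^V$, because $H$ is connected and not bipartite. So the inequality defines a facet. The point $x=e/\alpha(H)$ lies in $\mathrm{QSTAB}(G)$ and has $x(V)\ge\Delta/(2\ln\Delta)$. ■

*Proof of* (ii) : In $R^2$, put $f=(1,0)$ and $f^{\pm}=(1/4,\pm\sqrt3/4)$. We define $2^m+2m$ vertices, each with a vector in $(R^2)^m$.

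- A word $s\in\{+,-\}^m$ has the vector $u_s=(f^{s_1},\ldots,f^{s_m})$.
- A pair $(j,\pm)$ with $1\le j\le m$ has the vector with $f-f^{\pm}$ in block $j$ and zero elsewhere.

Two distinct vertices are adjacent if their vectors have positive inner product. Put $c=(f,\ldots,f)$ and $a_i=\|u_i\|^2$. Then $c^Tu_i=a_i$ for every vertex $i$. Words have weight $m/4$ and pairs have weight $3/4$.

If $(x,X)\in L_2(G)$ and $X-xx^T\succeq O$, then $X$ is nonnegative and vanishes on edges, and

$$0\le\|c\|^2-2\sum_ix_i\,c^Tu_i+\sum_{i,j}X_{ij}\,u_i^Tu_j\le m-a^Tx.$$

Thus $a^Tx\le m$ is valid for every $\mathrm{SA}^+_k(G)$.

For each word $s$, the vertices $s,(1,s_1),\ldots,(m,s_m)$ have pairwise orthogonal vectors, so they form a stable set of weight $m$. The incidence vectors of these $2^m$ sets are linearly independent. Hence the face has dimension at least $2^m-1$, and codimension at most $2m+1$.

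Two words at Hamming distance $D$ have inner product $m/4-3D/8$. So a clique of words has diameter less than $2m/3$. Kleitman's theorem [17] says that a subset of the $m$-cube of diameter at most $2t<m$ has at most $\sum_{i\le t}\binom mi$ elements. With $t=m/3$, Hoeffding's inequality bounds this sum by $2^m\exp(-m/18)$.

Therefore the point $x$ that equals $2^{-m}\exp(m/18)$ on words and $0$ on pairs lies in $\mathrm{QSTAB}(G)$. It has $a^Tx=\frac m4\exp(m/18)$. ■

*Proof of* (iii) : Alon [2] constructed infinitely many triangle-free graphs $G$ with

$$\max\{x(V)\mid x\in\mathrm{TH}(G)\}=O(n^{2/3}).$$

For such a graph, let $\Lambda(1)=1$ and $\Lambda(\xi_i)=1/(2d)$, and let $\Lambda$ vanish on all other basis monomials.

A product of at most $d$ clique factors involves at most $2d$ vertices and is nonnegative on stable sets. On polynomials in these vertices, $\Lambda$ is the expectation under a distribution on the singletons and the empty set. So $\Lambda$ has clique level $d$, and its first moment satisfies $x(V)=n/(2d)$. ■

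## 5 Conclusions

We have shown that the nonnegative facets of a $k$-local semidefinite relaxation are approximated by linear programming, with bounds that depend on $k$ and not on the graph. The rank argument of [11] reduces the semidefinite constraint to one scalar inequality. An explicit Sherali–Adams functional satisfies that inequality and gives a constant factor. Repeated multiplication by one linear form then makes the error decrease geometrically.

The restriction to one semidefinite constraint of order $n+1$ matters. The graphs in the proof of Theorem 3.4 (i) have stability number two, so the second level of the Lasserre hierarchy is exact for them [18]. Their imperfection ratios are nevertheless unbounded.

Three questions remain open.

1. Is the best factor in Theorem 3.1 (i) of order $k/\log k$?
2. Do $\mathrm{LS}_+$-perfect graphs have imperfection ratio at most $3/2$? Corollary 3.7 gives this factor only for the uniform point $e/\omega$ of $\mathrm{QSTAB}(G)$.
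3. If $\mathrm{SA}^+_k(G)=\mathrm{STAB}(G)$, is $\mathrm{QSTAB}_d(G)=\mathrm{STAB}(G)$ for some $d$ that depends only on $k$?
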